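\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}

\def\CC{{\mathbb C}}
\def\EE{{\mathbb E}}
\def\MM{{\mathcal M}}
\def\KK{{\mathcal K}}
\def\dd{{\mathrm d}}
\def\ee{{\mathrm e}}
\def\ii{{\mathrm i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Linear-space Approximate Near Neighbors in the nuclear norm\\
for every factor above $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $\ell_1$ and $\ell_2$, the $c$-approximate Near Neighbor problem can be solved with
linear space and sublinear query time for every $c>1$. We ask how small $c$ can be for the
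matrix analogues of these spaces, the Schatten-$p$ norms with $1\le p<2$. The case $p=1$ is
the nuclear norm, which gives the trace distance between quantum states. Earlier data
structures for these norms have an unspecified constant approximation factor and use
superlinear space.

Let $c_p=2^{1/p-1/2}$, so that $c_1=\sqrt2$. For fixed $p\in[1,2)$ and $c=(1+\epsilon)c_p$
with $\epsilon\in(0,1]$, we give a randomized data structure for $n$ matrices of size
$d\times d$ with linear space, preprocessing time near-linear in $n$, and query time
$n^{1-\Omega(\epsilon^2)}\poly(d/\epsilon)$. Assuming the Orthogonal Vectors Conjecture,
$c_p$ is the exact threshold: no constant $c<c_p$ allows polynomial preprocessing time and
query time $n^{1-\Omega(1)}\poly(d)$.

The main ingredient is an efficiently computable embedding of $\|a-b\|_p^p$ into squared
Euclidean distance, with average distortion $2^{1-p/2}$ up to an arbitrarily small additive
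error. This constant is optimal unconditionally. The embedding supplies the hash functions
for a data-dependent version of the hypercube method of Avarikioti, Emiris, Psarros and
Samaras.
\end{abstract}

\section{Introduction}

This paper studies how accurately one can search a high dimensional dataset without reading
most of it, and without storing much more than the dataset itself. We work with the usual
fixed-radius formulation, called $(c,r)$-ANN.

\begin{dfn}[Approximate Near Neighbor problem]
Let $P$ be a set of $n$ points in a metric space $\MM$, and let $r>0$, $c>1$. Preprocess $P$
so that a query $q\in\MM$ is answered as follows:
\begin{itemize}
\item if some point of $P$ is within distance $r$ of $q$, return a point of $P$ within
distance $cr$ of $q$,
\item if no point of $P$ is within distance $cr$ of $q$, return ``no''.
\end{itemize}
A randomized solution must be correct with probability at least $0.9$ for each fixed query.
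\end{dfn}

For $\ell_1$ and $\ell_2$, every $c>1$ is attainable. Andoni, Laarhoven, Razenshteyn and
Waingarten~\cite{ALRW17} achieved near-linear space and sublinear query time in this whole
range, and McCauley~\cite{McC24} improved their exponent. Avarikioti, Emiris, Psarros and
Samaras~\cite{AEPS16} gave a simple construction with linear space. It turns any Locality
Sensitive Hashing (LSH) family~\cite{IM98} into keys of $\log n$ bits, and searches the keys
close to that of the query. For $c=1+\epsilon$ in $\ell_1$ or $\ell_2$, it examines
$n^{1-\Theta(\epsilon^2)}$ points. That paper closes by proposing the search for a
data-dependent variant.

Data dependence matters most in spaces that have no good LSH family, and a basic example is
the nuclear norm. For $a\in\CC^{d\times d}$ with singular values $\sigma_1,\dots,\sigma_d$,
the Schatten-$p$ norm is $\|a\|_p=(\sum_j\sigma_j^p)^{1/p}$. The case $p=2$ is Euclidean. The
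case $p=1$ is the nuclear norm, which is the standard convex substitute for rank and, up to a
factor $1/2$, the trace distance of quantum information. It has no sketches of constant size
and constant approximation~\cite{AKR15}. Hence it has no LSH family with dimension-free
parameters, and the method of~\cite{AEPS16} does not apply. Dimension reduction fails as
well~\cite{NPS18}.

Constant approximation is nevertheless possible. Andoni, Naor, Nikolov, Razenshteyn and
Waingarten~\cite{ANNRW18} obtained it for every fixed $p$ from nonlinear spectral gaps, with
preprocessing time exponential in the dimension. Kush, Nikolov and
Tang~\cite[Theorem~3]{KNT21} gave polynomial preprocessing for $1\le p\le2$. Their
approximation is $O(\alpha^{-2/p})$ with space $n^{1+\alpha}$ and query time $n^{\alpha}$, up
to factors $\poly(d)\log n$. They use average distortion embeddings~\cite{Rab08,Nao14} built
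from the noncommutative Mazur map and Ricard's estimates for it~\cite{Ric15}. These arguments
lose unspecified constants, so they do not tell whether $c$ can approach $1$. In the other
direction, Rubinstein~\cite{Rub18} showed, conditionally, that the query exponent must tend
to $1$ as $c\to1$, already for vectors. This excludes no fixed $c>1$.

We show that the answer is governed by the number
$$
c_p=2^{1/p-1/2}.
$$
Upper bounds are stated in the real RAM model. We assume that Gaussian variables can be
sampled, and that an eigendecomposition takes time polynomial in the size of the matrix. The
polynomials below may depend on $p$.

\begin{thm}\label{thm:upper}
Fix $p\in[1,2)$. Let $\epsilon\in(0,1]$ and $c=(1+\epsilon)c_p$. For $n$ matrices in
$\CC^{d\times d}$ under the Schatten-$p$ norm, there is a randomized $(c,r)$-ANN data
structure with space $O(d^2n)$, preprocessing time $n\log^2n\cdot\poly(d/\epsilon)$, and query
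time $n^{1-\delta}\poly(d/\epsilon)$, where $\delta=\Theta(\epsilon^2)$.
\end{thm}

The Orthogonal Vectors Conjecture (OVC) states that for every $\delta>0$ there is a constant
$C$ such that no randomized $O(N^{2-\delta})$-time algorithm decides whether two sets of $N$
vectors in $\{0,1\}^{C\log N}$ contain an orthogonal pair, one vector from each set.

\begin{thm}\label{thm:lower}
Assume OVC. Fix $p\in[1,2)$, $1<c<c_p$ and $\delta>0$. No $(c,r)$-ANN data structure for the
Schatten-$p$ norm has preprocessing time $\poly(nd)$ and query time $n^{1-\delta}\poly(d)$.
This holds even if all points are real positive semidefinite matrices of trace $1$.
\end{thm}

Thus, under OVC, the threshold for the nuclear norm and for the trace distance is $\sqrt2$,
whereas it is $1$ for $\ell_1$. Above the threshold linear space suffices, and the saving in
the exponent is quadratic in $\epsilon$, as in~\cite{AEPS16}. Below it no polynomial amount
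of preprocessing helps. Theorem~\ref{thm:upper} rests on a geometric statement about the
following type of embedding.

\begin{dfn}\label{dfn:emb}
Let $Q$ be a finite nonempty subset of the unit ball of a normed space, and let $\EE_a$
denote the average over $a\in Q$. A map $\Psi$ from the unit ball to a Euclidean space is a
$(p,\kappa,\zeta)$-average embedding for $Q$ if
\begin{itemize}
\item[(A1)] $|\Psi(x)-\Psi(y)|^2\le\|x-y\|^p$ for all $x,y$ in the unit ball,
\item[(A2)] $\EE_a|\Psi(a)-\Psi(b)|^2\ge\kappa^{-1}\,\EE_a\|a-b\|^p-\zeta$ for every $b$ in
the unit ball.
\end{itemize}
\end{dfn}

The usual notion of average distortion also averages $b$ over $Q$. Here (A2) holds for every
$b$, so it covers queries that are unknown when $\Psi$ is built. We need this stronger form,
because passing from data points to queries by the triangle inequality would lose the
constant.

\begin{thm}\label{thm:emb}
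Fix $p\in[1,2)$. For every finite nonempty subset $Q$ of the Schatten-$p$ unit ball of
$\CC^{d\times d}$ and every $\zeta\in(0,1/2]$, a $(p,2^{1-p/2},\zeta)$-average embedding can
be constructed in time $|Q|\poly(d/\zeta)$. Its description length and evaluation time are
$\poly(d/\zeta)$. No constant smaller than $2^{1-p/2}$ works for all $d$, $Q$ and $\zeta$,
even without efficiency requirements.
\end{thm}

The embedding treats one scale $t>0$ at a time. We lift each matrix to a positive definite
matrix, change coordinates, and take the Cayley transform, which is unitary. In any
coordinates, the squared distance between two such unitaries is bounded by a smoothed count
of the singular values of $a-b$ above $\sqrt t$. Integrating over $t$ gives (A1). For (A2),
we bound a log-determinant of $a-b$ by a potential function. We then let the coordinates move
as $t$ decreases, so that the average squared distance between the unitaries pays for the
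growth of the potential. A quadratic identity satisfied by all lifted matrices allows us to
choose this motion from the data alone.

Section~\ref{Sds} gives the data structure and constructs the embedding. Section~\ref{Slb}
proves Theorem~\ref{thm:lower} and the last claim of Theorem~\ref{thm:emb}. Open questions
are collected at the end.

\section{Data structures}\label{Sds}

We first show that average embeddings give a linear-space data structure with arbitrarily
small further loss in the approximation factor. Then we turn to Schatten norms.

As in~\cite{AEPS16}, every point gets a single key of logarithmic length, and a query
inspects the buckets whose keys are plausible for a near neighbor. In our version, the hash
function for each symbol is fitted to the points that share the preceding symbols. Trees with
node-dependent hash functions also appear in~\cite{ARN17,ANNRW18,KNT21}. The individual bits
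come from random hyperplanes~\cite{Cha02}.

\begin{lem}\label{lem:DS}
Let $p,\kappa\in[1,2]$, and let $\MM$ be an $m$-dimensional normed space whose norm can be
evaluated in time $\poly(m)$. Suppose that, for all $Q$ and $\zeta\in(0,1/2]$, a
$(p,\kappa,\zeta)$-average embedding can be constructed in time $|Q|\poly(m/\zeta)$, with
description length and evaluation time $\poly(m/\zeta)$. Let $\epsilon\in(0,1]$ and
$c=(1+\epsilon)\kappa^{1/p}$. Then $\MM$ has a randomized $(c,r)$-ANN data structure with
space $O(mn)$, preprocessing time $n\log^2n\cdot\poly(m/\epsilon)$, and query time
$n^{1-\delta}\poly(m/\epsilon)$, where $\delta=\Theta(\epsilon^2)$.
\end{lem}

\begin{proof}
Scale so that $r=1$.

\emph{One node.} Given a nonempty $Q\subseteq P$, we construct a subset $Q'$ with
$|Q'|\ge|Q|/2$, a region $\Omega$ containing every point within distance $1$ of $Q'$, and a
map $\Psi$ on $\Omega$ with $|\Psi|\le201$, such that:
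\begin{itemize}
\item[(i)] if $a\in Q'$ and $\|a-q\|\le1$, then $|\Psi(a)-\Psi(q)|\le1$,
\item[(ii)] for every $q\in\Omega$, either at least an $\epsilon/10$ fraction of $Q'$ is
within distance $c$ of $q$, or $\EE_{a\in Q'}|\Psi(a)-\Psi(q)|^2\ge1+\epsilon/2$.
\end{itemize}
In the first alternative of (ii) we call the node \emph{crowded} for $q$. Property (ii) will
hold with probability at least $1-n^{-2}$, and the other properties always.

Sample $\lceil2\log_2n\rceil$ points of $Q$. Among the closed balls centered at these points
and containing at least half of $Q$, take a smallest one. Let $\rho$ be its radius, and
translate its center to the origin. With probability at least $1-n^{-2}$, some sample lies in
a fixed smallest closed ball, with unrestricted center, that contains at least half of $Q$.
Then $\rho$ is at most twice the radius of that ball. Consequently,
\begin{equation}\label{eq:spread}
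\text{every open ball of radius $\rho/2$ contains less than half of $Q$.}
\end{equation}
Put $\lambda=100/\max(\rho,100)$ and $Q_0=\{a\in Q:\lambda\|a\|\le200\}$. Note that
$|Q_0|\ge|Q|/2$.

Suppose first that $\rho\le100$ or $|Q_0|\ge3|Q|/4$. Take $Q'=Q_0$ and
$\Omega=\{x:\lambda\|x\|\le201\}$. Let $\Psi_0$ be an average embedding for $\lambda Q'/201$
with $\zeta=\epsilon/(10\cdot201^2)$, and set
$\Psi(x)=201^{p/2}(\Psi_0(\lambda x/201)-\Psi_0(0))$. Property (A1) gives (i) and
$|\Psi|\le201$. Property (A2) gives
$$
\EE_{a\in Q'}|\Psi(a)-\Psi(q)|^2\ge\kappa^{-1}\,\EE_{a\in Q'}(\lambda\|a-q\|)^p-\epsilon/10
\qquad(q\in\Omega).
$$
If $\rho\le100$, then $\lambda=1$. Unless the node is crowded, the right side is then at least
$(1-\epsilon/10)(1+\epsilon)-\epsilon/10\ge1+\epsilon/2$. If $\rho>100$, then
by~\eqref{eq:spread} at least a quarter of $Q'$ satisfies $\lambda\|a-q\|\ge50$, and the right
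side exceeds $2$.

In the remaining case take $Q'=Q$, $\Omega=\MM$ and $\Psi(x)=\min(\lambda\|x\|,200)$.
Property (i) is clear. At least half of $Q$ has $\Psi\le100$, and more than a quarter has
$\Psi=200$. One of these two groups is at distance at least $50$ from $\Psi(q)$, which
gives (ii).

\emph{Hashing.} Let $R=2\cdot201^2$. For $a\in Q'$ and $q\in\Omega$ define
$$
u(a)=\big(\Psi(a),\,|\Psi(a)|^2,\,1,\,\beta(a)\big),\qquad
v(q)=\big(-2\Psi(q),\,1,\,|\Psi(q)|^2-1,\,0\big),
$$
where $\beta(a)\ge0$ is chosen so that $|u(a)|=R$. Then $|v(q)|\le R$ and
$\ip{u(a)}{v(q)}=|\Psi(a)-\Psi(q)|^2-1$. Draw a standard Gaussian vector $g$. Give $a\in Q'$
the symbol $\chi(a)=\sign\ip{g}{u(a)}$, and give the points of $Q\setminus Q'$ the symbol $0$.

For a query $q\in\Omega$, the \emph{score} of a symbol $\chi\in\{-1,0,1\}$ is
$\chi\ip{g}{v(q)}/R$. For $q\notin\Omega$ it is $|\chi|$. Decomposing $v(q)$ into components
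parallel and orthogonal to $u(a)$ shows that, for $a\in Q'$ and $q\in\Omega$, the expected
score of $\chi(a)$ is
\begin{equation}\label{eq:score}
\sqrt{2/\pi}\;R^{-2}\big(|\Psi(a)-\Psi(q)|^2-1\big).
\end{equation}

Starting with $Q=P$, split by symbols and recurse on the nonempty parts with fresh randomness,
to depth $k=\lfloor\frac12\log_3n\rfloor$. The tree has $O(\sqrt n)$ nodes. We store the
points once, in the order of the leaves, and we store $\Omega,\Psi,g$ at each internal node.

\emph{Queries.} Put $\gamma=\epsilon/(12R^2)$. In the first phase, we test
$\lceil10\epsilon^{-1}\ln n\rceil$ random points of $Q'$ at every internal node. In the second
phase, we scan the leaves whose keys have total score at most $\gamma k$. We stop as soon as
a point within distance $c$ is found, and we return ``no'' if none is found.

Expose the nodes on the path of a point one at a time. Conditionally on the past and on the
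current $Q',\Omega,\Psi$, the next score $\xi$ is bounded in absolute value either by $1$ or
by the absolute value of a standard Gaussian. Symmetrization gives
$\EE\,\ee^{s(\xi-\EE\xi)}\le\EE\cosh(2s\xi)\le\ee^{2s^2}$ for real $s$. By the exponential
moment method, the sum of the centered scores exceeds $\gamma k$ with probability at most
$\ee^{-\gamma^2k/8}$. The same bound holds for the event that it is at most $-\gamma k$.

For a fixed point within distance $1$ of $q$, all conditional means are nonpositive, by (i)
and~\eqref{eq:score}. Its leaf is therefore selected with probability at least
$1-\ee^{-\gamma^2k/8}$.

Now follow a uniformly random point of $P$. Given the past, it is uniform in the set $Q$ of
its current node. If that node satisfies (ii) and is not crowded, the conditional mean of the
score is at least $2\gamma$. This follows from~\eqref{eq:score} and $|Q'|\ge|Q|/2$ when
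$q\in\Omega$, and it is immediate when $q\notin\Omega$. For the analysis, replace the score
by $2\gamma$ at all other nodes. The expected number of points whose modified total score is
at most $\gamma k$ is then at most $n\ee^{-\gamma^2k/8}$. Property (ii) fails somewhere with
probability $O(n^{-3/2})$. If some node is crowded, the second phase is reached with
probability at most $1/n$. Hence the second phase scans at most
$n\ee^{-\gamma^2k/8}+O(1)=O(n^{1-\delta})$ points in expectation, where $\delta=\gamma^2/18$.

We abandon the scan after $20$ times this bound. If $\ee^{-\gamma^2k/8}\le1/20$, the total
error probability is at most $0.1$. Otherwise $n^{\delta}=O(1)$, and a plain scan of $P$ meets
the claimed bounds. The rest of a query takes time $\sqrt n\log n\cdot\poly(m/\epsilon)$. Each
level of the tree is built in time $n\log n\cdot\poly(m/\epsilon)$. The nodes occupy
$\sqrt n\poly(m/\epsilon)$ words. If this exceeds $n$, then $n\le\poly(m/\epsilon)$, and we
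again use a plain scan.
\end{proof}

Theorem~\ref{thm:upper} follows from Lemma~\ref{lem:DS} and Theorem~\ref{thm:emb}, since
$(2^{1-p/2})^{1/p}=c_p$.

\subsection{The Schatten-$p$ case}

We now construct the embedding. For Hermitian matrices we write $\ip{A}{B}=\tr(AB)$. The
corresponding norm is $\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the operator norm. We write
$\{A,B\}=AB+BA$, and a scalar added to a matrix stands for a multiple of the identity.

\subsubsection{Two inequalities for positive matrices}

For a positive definite matrix $Y$, define
$$
U(Y)=\frac{Y+\ii}{Y-\ii}=M(Y)+\ii N(Y),\qquad
M(Y)=\frac{Y^2-1}{Y^2+1},\qquad N(Y)=\frac{2Y}{Y^2+1},
$$
and the potential
$$
\phi(Y)=\tr\ln\frac{Y+Y^{-1}}{2}\ \ge0 .
$$
The matrix $U(Y)$ is unitary, and $M(Y),N(Y)$ are Hermitian contractions.

\begin{lem}\label{lem:two}
Let $Y,Y'$ be positive definite $m\times m$ matrices, and let $x_1,\dots,x_m$ be the
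eigenvalues of $Y'^{-1}Y$. Then
\begin{align}
\|U(Y)-U(Y')\|_2^2&\le4\sum_j\Big(\frac{x_j-1}{x_j+1}\Big)^2,\label{eq:gennear}\\
\sum_j\ln\frac{x_j+x_j^{-1}}{2}&\le\phi(Y)+\phi(Y')-\ip{M(Y)}{M(Y')}.\label{eq:genfar}
\end{align}
\end{lem}

\begin{proof}
Let $C=(Y+Y')/2$, and write $Y=C^{1/2}(1+K)C^{1/2}$ and $Y'=C^{1/2}(1-K)C^{1/2}$. The
Hermitian matrix $K$ has eigenvalues $k_j=(x_j-1)/(x_j+1)$. Fix $k\in[0,1)$ and put
$l=\sqrt{1-k^2}$. Take vectors $\xi,\eta$, and set $u=C^{1/2}\xi$, $v=C^{1/2}\eta$. Assume
that $v$ lies in the span of the eigenvectors of $K$ with $|k_j|\le k$. In an orthonormal
eigenbasis of $K$,
$$
\Delta:=\mathrm{Re}\,\xi^*(Y-Y')\eta\le2k\sum_j|u_jv_j|,\qquad
\xi^*Y\xi+\eta^*Y'\eta\ge2l\sum_j|u_jv_j|.
$$
The second inequality is the arithmetic-geometric mean inequality for
$(1+k_j)|u_j|^2+(1-k_j)|v_j|^2$. The pair $(l\xi+k\eta,\,l\eta-k\xi)$ has the same norm as
$(\xi,\eta)$, so
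\begin{align*}
|\xi|^2+|\eta|^2+|Y\xi|^2+|Y'\eta|^2
&\ge2\,\mathrm{Re}\big[(l\xi+k\eta)^*Y\xi+(l\eta-k\xi)^*Y'\eta\big]\\
&=2l\,(\xi^*Y\xi+\eta^*Y'\eta)+2k\Delta .
\end{align*}
Multiplying by $k$ gives
$$
k\big(|(Y+\ii)\xi|^2+|(Y'-\ii)\eta|^2\big)\ge2l^2\Delta+2k^2\Delta=2\Delta .
$$
Since $\xi$ is arbitrary, the matrix $H=(Y-\ii)^{-1}(Y-Y')(Y'-\ii)^{-1}$ has norm at most $k$
on a subspace of codimension $\#\{j:|k_j|>k\}$. By the min-max principle, each singular value
of $H$ is at most the corresponding singular value of $K$. As $U(Y)-U(Y')=-2\ii H$, this
proves~\eqref{eq:gennear}.

For~\eqref{eq:genfar}, let $J=(1+Y^2)^{-1/2}(Y+\ii Y')(1+Y'^2)^{-1/2}$. We have
$$
|\det(Y+\ii Y')|^2=\det Y\det Y'\prod_j(x_j+x_j^{-1}),\qquad
\det(1+Y^2)=2^m\ee^{\phi(Y)}\det Y .
$$
Therefore
$$
\sum_j\ln\frac{x_j+x_j^{-1}}{2}-\phi(Y)-\phi(Y')=\ln\det(2J^*J)\le2\|J\|_2^2-m .
$$
In the expansion of $\|J\|_2^2$, the two terms containing $\ii$ cancel by cyclicity of the
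trace. Since $(1+Y^2)^{-1}=(1-M(Y))/2$, the other two terms add up to
$$
\tfrac14\ip{1+M(Y)}{1-M(Y')}+\tfrac14\ip{1-M(Y)}{1+M(Y')}
=\tfrac12\big(m-\ip{M(Y)}{M(Y')}\big).
$$
This proves~\eqref{eq:genfar}.
\end{proof}

\subsubsection{Lifting a matrix at one scale}

For a scale $t>0$ and $x\in\CC^{d\times d}$, consider the positive definite $2d\times2d$
matrix
$$
X_x=\begin{pmatrix}1&x^*\\x&xx^*+t\end{pmatrix}
=\begin{pmatrix}1&0\\x&1\end{pmatrix}\begin{pmatrix}1&0\\0&t\end{pmatrix}
\begin{pmatrix}1&x^*\\0&1\end{pmatrix}.
$$
A \emph{frame} is an invertible $2d\times2d$ matrix $\Gamma$. Put $Y_x=\Gamma X_x\Gamma^*$,
and write $U_x,M_x,N_x,\phi_x$ for the values of $U,M,N,\phi$ at $Y_x$.

Let $\sigma_1,\dots,\sigma_d$ be the singular values of $a-b$. By the factorization above,
$Y_b^{-1}Y_a$ is similar to
$\left(\begin{smallmatrix}1&0\\z&1\end{smallmatrix}\right)
\left(\begin{smallmatrix}1&z^*\\0&1\end{smallmatrix}\right)$, where $z=(a-b)/\sqrt t$.
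The singular value decomposition of $z$ splits this matrix into $2\times2$ blocks of
determinant $1$ and trace $2+\sigma_j^2/t$. Hence Lemma~\ref{lem:two} says that, in every
frame,
\begin{align}
\|U_a-U_b\|_2^2&\le8\sum_{j=1}^d\frac{\sigma_j^2}{4t+\sigma_j^2},\label{eq:near}\\
2L_t(a-b)&\le\phi_a+\phi_b-\ip{M_a}{M_b},\qquad\text{where }
L_t(a-b)=\sum_{j=1}^d\ln\Big(1+\frac{\sigma_j^2}{2t}\Big).\label{eq:far}
\end{align}

All lifted matrices satisfy a common quadratic equation. Let $E_1,E_2$ be the projections
onto the first and the last $d$ coordinates, and define
$$
F=t\,\Gamma E_2\Gamma^*,\qquad G=(\Gamma^*)^{-1}E_1\Gamma^{-1},\qquad S=G+F,\qquad D=G-F.
$$
These matrices do not depend on $x$. Both $F$ and $G$ are positive semidefinite, and
$FG=GF=0$. Thus $D$ commutes with $S$, and $D^2=S^2$. From $X_xE_1X_x=X_x-tE_2$ and
$\tr(X_xE_1)=d$ we obtain
\begin{equation}\label{eq:riccati}
Y_x=F+Y_xGY_x,\qquad \tr(Y_xG)=\tr(Y_x^{-1}F)=d .
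\end{equation}
Multiply the first identity by $(Y_x+\ii)^{-1}$ on the left and $(Y_x-\ii)^{-1}$ on the right.
As $U_x-1=2\ii(Y_x-\ii)^{-1}$ and $U_x+1=2Y_x(Y_x-\ii)^{-1}$, the result is
$$
2N_x=(U_x-1)^*F(U_x-1)+(U_x+1)^*G(U_x+1).
$$
Define the operator $\KK A=\ii(DA-AD)$ on Hermitian matrices. It is skew-adjoint, and it
annihilates every power of $S$. Expanding the last display gives
\begin{equation}\label{eq:key}
(2-\KK)N_x=U_x^*SU_x+S+\{D,M_x\}\qquad\text{for all }x\in\CC^{d\times d}.
\end{equation}

\subsubsection{Moving the frame}

Now let the scale and the frame depend on a time $\tau$, according to
\begin{equation}\label{eq:flow}
\dot t=-t,\qquad \dot\Gamma=\big(\tfrac12V+\tfrac14\big)\Gamma ,
\end{equation}
where the \emph{velocity} $V$ is Hermitian. By~\eqref{eq:riccati},
\begin{equation}\label{eq:Ydot}
\dot Y_x=-F+\tfrac12Y_x+\tfrac12\{V,Y_x\}=\tfrac12\big(Y_xGY_x-F+\{V,Y_x\}\big).
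\end{equation}
The gradient of $\phi$ at $Y$ is $M(Y)Y^{-1}$. Using $MY^{-1}=N-Y^{-1}$, $MY=Y-N$ and the
traces in~\eqref{eq:riccati}, we find
\begin{equation}\label{eq:phidot}
\dot\phi_x=d-\tfrac12\ip{N_x}{S}+\ip{M_x}{V}.
\end{equation}

Given the dataset $Q$, let $\bar M=\EE_aM_a$, $\bar N=\EE_aN_a$ and
$\theta=1-p/2\in(0,1/2]$. We choose
\begin{equation}\label{eq:V}
W=\bar N-\tfrac12S,\qquad Z=(2+\KK)^{-1}W,\qquad V=-\theta\bar M-\{D,Z\}.
\end{equation}
Since $\KK$ is skew-adjoint, the inverse exists and $\|Z\|_2\le\|W\|_2/2$. The term
$-\theta\bar M$ pushes the frame toward a position in which the data are balanced. Balancing
by a change of coordinates is a classical idea, as in Tyler's estimator~\cite{Tyl87},
Forster's transform~\cite{For02} and the conformal barycenter~\cite{DE86}. The term
$-\{D,Z\}$ is what makes the next lemma hold for all queries at once.

\begin{lem}\label{lem:velocity}
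With the velocity~\eqref{eq:V}, every $b\in\CC^{d\times d}$ satisfies
\begin{equation}\label{eq:pay}
\dot\phi_b+\EE_a\dot\phi_a-\frac p2\ip{\bar M}{M_b}\le\frac12\,\EE_a\|U_a-U_b\|_2^2 .
\end{equation}
\end{lem}

\begin{proof}
For any $x$, identity~\eqref{eq:key} gives
$$
\ip{W}{N_x}=\ip{Z}{(2-\KK)N_x}=\ip{Z}{U_x^*SU_x}+\ip{Z}{S}+\ip{\{D,Z\}}{M_x}.
$$
Also $\ip WS=\ip{Z}{(2-\KK)S}=2\ip ZS$. Since $U_x$ is unitary, the Cauchy--Schwarz inequality
yields
\begin{equation}\label{eq:ax}
\alpha_x:=\ip{W}{N_x}-\ip{\{D,Z\}}{M_x}\le\tfrac12\|W\|_2\|S\|_2+\tfrac12\ip WS .
\end{equation}
The right side of~\eqref{eq:pay} equals $2d-\ip{\bar M}{M_b}-\ip{\bar N}{N_b}$.
By~\eqref{eq:phidot}, the left side minus the right side is
$$
\ip{W}{N_b}-\tfrac12\ip{\bar N}{S}+\ip{M_b+\bar M}{V}+\theta\ip{\bar M}{M_b}
=\alpha_b+\EE_a\alpha_a-\|\bar N\|_2^2-\theta\|\bar M\|_2^2 .
$$
Substitute~\eqref{eq:ax} and $\|\bar N\|_2^2=\|W\|_2^2+\ip WS+\|S\|_2^2/4$. The difference is
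then at most
$$
-\big(\|W\|_2-\tfrac12\|S\|_2\big)^2-\theta\|\bar M\|_2^2\le0,
$$
as required.
\end{proof}

\subsubsection{Computing the embedding}

We now prove Theorem~\ref{thm:emb}, except for its last sentence. Let $T\ge2$ be large, and
let $\eta>0$ be small with $2\ln T/\eta$ an integer. Time runs over $[0,2\ln T]$, with
$t=T\ee^{-\tau}$ and $\Gamma(0)=E_1+T^{-1/2}E_2$. At each time $\tau_j=j\eta<2\ln T$ we
compute $V$ from~\eqref{eq:V}, and we keep it fixed until $\tau_{j+1}$. Each step
of~\eqref{eq:flow} is thus a multiplication by a matrix exponential. Set
$$
B_p=\int_0^\infty\frac{s^{p/2-1}}{1+s}\,\dd s,\qquad
w_j=\int_{\tau_j}^{\tau_{j+1}}t^{p/2}\,\dd\tau,\qquad
\Psi(x)=\Big(\sqrt{\frac{w_j}{2^{3-p}B_p}}\;U_x(\tau_j)\Big)_j ,
$$
where the matrices carry the Euclidean norm $\|\cdot\|_2$. The integral $B_p$ is finite
because $0<p<2$. A change of variables, and an integration by parts in the second case, give
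\begin{equation}\label{eq:mellin}
\int_0^\infty\frac{\sigma^2\,t^{p/2-1}}{4t+\sigma^2}\,\dd t=2^{-p}B_p\sigma^p,\qquad
\int_0^\infty\ln\Big(1+\frac{\sigma^2}{2t}\Big)t^{p/2-1}\,\dd t
=\frac2p\,2^{-p/2}B_p\sigma^p .
\end{equation}

\paragraph*{Proof of (A1).}
The right side of~\eqref{eq:near} increases with $\tau$. Therefore its value at any time in
$[\tau_j,\tau_{j+1}]$ bounds $\|U_a(\tau_j)-U_b(\tau_j)\|_2^2$. By~\eqref{eq:mellin},
$$
\sum_jw_j\|U_a(\tau_j)-U_b(\tau_j)\|_2^2\le8\cdot2^{-p}B_p\|a-b\|_p^p
$$
for all matrices $a,b$. This is (A1).

\paragraph*{The discretization error.}
Let $h=\|S\|_2^2=\tr F^2+\tr G^2$. We claim that $h(\tau_j)\le10d$ for all $j$, provided
$\eta$ is below a suitable inverse polynomial in $d$. Initially $S=1$ and $h=2d$.
By~\eqref{eq:flow},
\begin{equation}\label{eq:FG}
\dot F=\tfrac12\big({-F}+\{V,F\}\big),\qquad \dot G=\tfrac12\big({-G}-\{V,G\}\big),\qquad
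\dot h=-h-2\ip{V}{DS}.
\end{equation}
At time $\tau_j$ we have $\ip{\bar M}{DS}\le\tr S^2=h$ and
$\ip{\{D,Z\}}{DS}=2\ip{Z}{S^3}=\ip{W}{S^3}$. Recall that $\theta\le1/2$ and
$\|\bar N\|_\infty\le1$. The right derivative of $h$ at $\tau_j$ therefore satisfies
$$
\dot h\le2\ip{W}{S^3}\le\tr(2S^3-S^4)\le9d-h,
$$
because $2s^3-s^4\le2s^2-s^4/2\le9/2-s^2$ for real $s$. If $h(\tau_j)\le10d$,
then~\eqref{eq:V} gives $\|V\|_2\le\poly(d)$. The linear equations in~\eqref{eq:FG} then bound
$F$, $G$ and their first two derivatives by $\poly(d)$ throughout the step. Hence
$$
h(\tau_{j+1})\le(1-\eta)h(\tau_j)+9d\eta+\eta^2\poly(d)\le10d,
$$
which proves the claim.

Next, $\dot U_x=-2\ii(Y_x-\ii)^{-1}\dot Y_x(Y_x-\ii)^{-1}$. Both $(Y_x-\ii)^{-1}$ and
$Y_x(Y_x-\ii)^{-1}$ are contractions, so~\eqref{eq:Ydot} gives
$$
\|\dot U_x\|_\infty\le\|F\|_\infty+\|G\|_\infty+2\|V\|_\infty\le\poly(d),
$$
uniformly in $x$. During one step, then, $M_x$, $N_x$ and $S$ change by at most
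$\eta\poly(d)$. By~\eqref{eq:phidot}, so does the left side of~\eqref{eq:pay}. Writing
$\Phi=\phi_b+\EE_a\phi_a$, we conclude from Lemma~\ref{lem:velocity} that on
$(\tau_j,\tau_{j+1})$
\begin{equation}\label{eq:step}
\dot\Phi-\frac p2\ip{\bar M}{M_b}\le
\frac12\,\EE_a\|U_a(\tau_j)-U_b(\tau_j)\|_2^2+\eta\poly(d).
\end{equation}

\paragraph*{Proof of (A2).}
Let $b$ be in the unit ball. For any $x$ in the unit ball, the choice of $\Gamma(0)$ gives
$\phi_x(0)=2L_T(x)\le\|x\|_2^2/T\le1/T$. Since $\Phi\ge0$, integration by parts shows that
$$
\int_0^{2\ln T}t^{p/2}\,\dot\Phi\,\dd\tau\ge
\frac p2\int_0^{2\ln T}t^{p/2}\,\Phi\,\dd\tau-2T^{p/2-1}.
$$
Multiply~\eqref{eq:step} by $t^{p/2}$ and integrate. By~\eqref{eq:far} we have
$\Phi-\ip{\bar M}{M_b}\ge2\,\EE_aL_t(a-b)$, and so
$$
\frac12\sum_jw_j\,\EE_a\|U_a(\tau_j)-U_b(\tau_j)\|_2^2
\ge p\int_{1/T}^{T}\EE_aL_t(a-b)\,t^{p/2-1}\,\dd t-2T^{p/2-1}-\eta T^{p/2}\poly(d).
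$$
As $\|a-b\|_2\le2$, we have $L_t(a-b)\le\min\{2/t,\ d\ln(1+2/t)\}$. Extending the integral to
$(0,\infty)$ thus changes it by $O(T^{p/2-1}+dT^{-1/4})$. By~\eqref{eq:mellin}, $p$ times the
full integral equals $2^{1-p/2}B_p\,\EE_a\|a-b\|_p^p$. Dividing by $2^{2-p}B_p$, we obtain
$$
\EE_a|\Psi(a)-\Psi(b)|^2\ge2^{p/2-1}\,\EE_a\|a-b\|_p^p
-O\big(T^{p/2-1}+dT^{-1/4}\big)-\eta T^{p/2}\poly(d).
$$
Since $p<2$ is fixed, we can choose $T=\poly(d/\zeta)$ and then $\eta=1/\poly(d/\zeta)$ so
that the error terms total at most $\zeta$. This is (A2).

There are $\poly(d/\zeta)$ steps, each taking time $|Q|\poly(d)$. The map $\Psi$ is described
by the frames $\Gamma(\tau_j)$, and it is evaluated by a constant number of matrix operations
per frame. \qed

\paragraph*{Discussion on parameters.}
The constant $2^{1-p/2}$ can be read from~\eqref{eq:near} and~\eqref{eq:far}. A singular value
of $a-b$ far above $\sqrt t$ is allowed to contribute $8$ to $\|U_a-U_b\|_2^2$, while on
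average we guarantee only $4$. This costs a factor $2$. We recover a factor $2^{p/2}$ because
the upper bound involves the scale $4t$ and the lower bound involves $2t$. The next section
shows that the resulting constant cannot be improved.

\section{Lower bounds}\label{Slb}

Both lower bounds use the fact that commuting reflections are closer to each other than
anticommuting ones when $p<2$. Anticommuting matrices are a standard source of extremal
examples for Schatten norms; see e.g.~\cite{BRS15}.

Fix $\ell\ge1$, and write $[\ell]=\{1,\dots,\ell\}$. On $(\CC^2)^{\otimes(\ell+1)}$, let
$\mathsf X_j$ and $\mathsf Z_j$, for $0\le j\le\ell$, act as
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\diag(1,-1)$ on the $j$th
factor. For $I\subseteq[\ell]$ and $\beta\in[\ell]$ put
$$
\mathsf A_I=\mathsf Z_0\prod_{j\in[\ell]\setminus I}\mathsf Z_j,\qquad
\mathsf B_\beta=\mathsf X_\beta .
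$$
These are real symmetric involutions of trace $0$. If $\beta\in I$, they commute and their
product is an involution of trace $0$. In that case half of the singular values of
$\mathsf A_I-\mathsf B_\beta$ equal $2$, and the rest vanish. If $\beta\notin I$, they
anticommute, and $(\mathsf A_I-\mathsf B_\beta)^2=2$. Therefore
\begin{equation}\label{eq:gadget}
2^{-(\ell+1)}\|\mathsf A_I-\mathsf B_\beta\|_p^p=
\begin{cases}2^{p-1},&\beta\in I,\\ 2^{p/2},&\beta\notin I.\end{cases}
\end{equation}
The ratio of the two values is $2^{1-p/2}=c_p^p$.

\subsection{Optimality of the embedding}

We prove the last sentence of Theorem~\ref{thm:emb}. Scale the matrices above by
$2^{-(\ell+1)/p}$, so that they have norm $1$. Let $\Psi$ be a $(p,\kappa,\zeta)$-average
embedding for $Q=\{\mathsf B_\beta:\beta\in[\ell]\}$. After a translation, $|\Psi|\le1$ by
(A1). As in the proof of Lemma~\ref{lem:DS}, we can write
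$$
\Delta(I,\beta):=|\Psi(\mathsf A_I)-\Psi(\mathsf B_\beta)|^2=\ip{u_I}{v_\beta}
$$
with vectors of norm $O(1)$. Fix $\alpha\in(0,1)$. Let $I$ contain each element independently
with probability $\alpha$, and let $\beta$ be uniform and independent of $I$. The functions
$I\mapsto1_{\beta\in I}-\alpha$ are orthogonal, so Bessel's inequality gives
$$
\sum_{\beta\in[\ell]}\big|\EE_I\big[(1_{\beta\in I}-\alpha)\,u_I\big]\big|^2=O(1).
$$
Hence $|\EE[(1_{\beta\in I}-\alpha)\Delta]|=O(\ell^{-1/2})$. By (A1) and~\eqref{eq:gadget},
$\EE[1_{\beta\in I}\Delta]\le\alpha2^{p-1}$. Averaging (A2) over $b=\mathsf A_I$ now yields
$$
\kappa^{-1}(1-\alpha)2^{p/2}-\zeta\ \le\ \EE\Delta\ \le\
2^{p-1}+O(\alpha^{-1}\ell^{-1/2}).
$$
Letting $\ell\to\infty$, and then $\alpha,\zeta\to0$, shows that $\kappa\ge2^{1-p/2}$. \qed

\subsection{Hardness of search}

To prove Theorem~\ref{thm:lower} we follow Rubinstein's reduction~\cite{Rub18}. For vectors,
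the gap of that reduction shrinks as the messages in the underlying protocol get longer. The
gap in~\eqref{eq:gadget} does not depend on $\ell$.

\begin{lem}[{\cite[Theorem~3.1]{Rub18}}]\label{lem:MA}
For every $T\in[2,m]$ there is a computationally efficient Merlin--Arthur protocol for
disjointness of two subsets of $[m]$, held by Alice and Bob, of the following form. Merlin
sends $O(m\log T/T)$ bits to Alice. Alice and Bob toss $O(\log m)$ shared coins. Bob sends
$O(T\log T)$ bits to Alice, who accepts or rejects. If the sets are disjoint, some message of
Merlin is always accepted. Otherwise, every message is accepted with probability at most $1/2$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose there is a data structure with preprocessing time $n^{K}\poly(d)$, for a constant
$K\ge1$, and query time $n^{1-\delta}\poly(d)$. We may assume $\delta\le1$. Take an Orthogonal
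Vectors instance with $N$ vectors on each side and dimension $m=C\log N$. Choose a constant
$T=T(C,K,\delta)$ in Lemma~\ref{lem:MA} so that Merlin has at most $N^{\delta/(4K)}$ messages.
Choose a constant $k$ with $(1-2^{-k})c_p^p>c^p$. Repeating the verification $k$ times reduces
the soundness error to $2^{-k}$. The protocol now has $\poly(m)$ coin sequences, and Bob has a
constant number $\ell$ of possible messages.

We build block diagonal matrices with one block for each coin sequence. For each vector of
Bob, form the matrix $b$ whose blocks are $\mathsf B_\beta$, where $\beta$ is his message. For
each vector of Alice and each message of Merlin, form the matrix $a$ whose blocks are
$\mathsf A_I$, where $I$ is the set of messages from Bob that she would accept. The size of
these matrices is $d=\poly(\log N)$. If $\pi$ is the acceptance probability,
then~\eqref{eq:gadget} gives
$$
\|a-b\|_p^p=d\big(\pi2^{p-1}+(1-\pi)2^{p/2}\big).
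$$
Let $r^p=d\,2^{p-1}$. An orthogonal pair gives distance $r$ for some message of Merlin. A
non-orthogonal pair gives distance greater than $cr$ for all messages.

Split Bob's matrices into groups of size at most $n=\lceil N^{1/(2K)}\rceil$, and preprocess
each group. Query every group with every one of Alice's matrices, and check whether any
returned pair is orthogonal. This decides the instance with probability at least $0.9$. Up to
polylogarithmic factors, the running time is
$$
\frac Nn\,n^{K}+N^{1+\delta/(4K)}\cdot\frac Nn\,n^{1-\delta}
=O\big(N^{3/2}+N^{2-\delta/(4K)}\big).
$$
The exponent is below $2$ and independent of $C$, contradicting OVC.

Finally, all our matrices are real symmetric involutions of trace $0$. The map
$x\mapsto(1+x)/d$ sends them to positive semidefinite matrices of trace $1$, and it scales all
distances by the same factor.
\end{proof}

\section{Conclusion}

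For fixed $1\le p<2$, near neighbors in the Schatten-$p$ norm can be found with linear space
and query time $n^{1-\Omega(1)}\poly(d)$ at every constant approximation above $2^{1/p-1/2}$.
Assuming OVC, this query time is impossible at any smaller constant approximation with
polynomial preprocessing. So the hypercube method, once its hash functions are fitted to the
data, reaches the conditionally optimal approximation even in the nuclear norm, where
dimension-free LSH does not exist.

We have not settled the boundary case $c=c_p$. The constant in $\delta$ and the polynomials in
$d$ are far from practical, and we have not implemented the method.

The main remaining question concerns $p>2$. Exchanging the two cases of~\eqref{eq:gadget}
gives hardness under OVC below $2^{1/2-1/p}$. Our upper bound does not extend to this range,
because the integrals in~\eqref{eq:mellin} diverge and $\theta$ becomes negative. It would be
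interesting to know for which $p>2$ that lower bound is the true threshold.

\end{document}
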